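# A Monotone Hybrid Algorithm for Maximal Monotone Operators and Both Kinds of Generalized Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two different classes of mappings in Banach spaces are called generalized nonexpansive. We give a monotone hybrid algorithm for finding a zero of a maximal monotone operator which is fixed by a closed mapping from each class. The solution set need not be convex. In uniformly convex and uniformly smooth spaces, and in a wider class of reflexive spaces, the algorithm converges strongly if some solution lies in one of countably many prescribed weakly compact sets on which the duality mapping is weakly continuous. Without the second mapping this condition is not needed, and a theorem of Aibinu is recovered. In separable spaces of this class, convergent deterministic methods exist for all weakly closed domains in the constraint set exactly when countably many such sets cover it. In infinite-dimensional $L^p$, $1<p<\infty$, $p\ne2$, there is a closed affine domain on which every deterministic method fails for some mapping.

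*Keywords:* Generalized nonexpansive, Maximal monotone, Hybrid method, Duality mapping, Strong convergence.

*2010 MSC:* 47H05, 47H09, 47H10, 47J25, 46B20.

## 1. Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $J$, and put
$$\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Write $F(T)$ for the fixed point set of a mapping $T$. Since $\varphi$ is not symmetric, quasi-nonexpansiveness has two analogues. We call $T:K\to E$ *left generalized nonexpansive* if $F(T)\neq\emptyset$ and
$$\varphi(p,Tv)\le\varphi(p,v)\qquad(v\in K,\ p\in F(T)).\tag{1.1}$$
We call $S:M\to E$ *right generalized nonexpansive* if $F(S)\ne\emptyset$ and
$$\varphi(Sv,p)\le\varphi(v,p)\qquad(v\in M,\ p\in F(S)).\tag{1.2}$$
The term "generalized nonexpansive" means (1.1) in [1], and (1.2) in the work of Ibaraki and Takahashi [2]. The words left and right follow [3].

The monotone hybrid method of Qin and Su [4] and the shrinking projection method of Takahashi, Takeuchi and Kubota [5] grew out of the hybrid method of Nakajo and Takahashi [6]. Let $K$ be closed and convex, $T:K\to E$ a closed mapping satisfying (1.1), and $A\subset E\times E^*$ a maximal monotone operator with resolvents $J_r$. Aibinu [1] considered
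$$\begin{cases}x_1=x\in K,\quad K_0=Q_0=K,\\ u_n=J^{-1}\big(\beta_nJx_n+(1-\beta_n)JT_n\Pi_KJ_{r_n}x_n\big),\\ K_n=\{y\in K_{n-1}\cap Q_{n-1}:\varphi(y,u_n)\le\varphi(y,x_n)\},\\ Q_n=\{y\in K_{n-1}\cap Q_{n-1}:\langle x_n-y,Jx-Jx_n\rangle\ge0\},\\ x_{n+1}=\Pi_{K_n\cap Q_n}x,\end{cases}\tag{1.3}$$
where $\Pi$ is the generalized projection and
$$T_nv=J^{-1}\big(\alpha_nJv+(1-\alpha_n)JTv\big).\tag{1.4}$$
According to [1, Theorem 3.2], $x_n\to\Pi_{F(T)\cap A^{-1}(0)}x$ if $E$ is uniformly convex and uniformly smooth, a solution exists, $\inf r_n>0$, $\liminf\alpha_n(1-\alpha_n)>0$ and $\liminf(1-\beta_n)>0$. (The projections are written there as retractions $R$. The inequality used for them, [1, Lemma 2.6(ii)], forces $R=\Pi$, and we read the theorem accordingly.)

For mappings of the left kind, Kimura and Takahashi [7] proved strong convergence of shrinking projections in reflexive, strictly convex spaces with the Kadec–Klee property and a Fréchet differentiable norm. Uba [8] recently treated countable families together with maximal monotone operators. For the right kind there is a dual theory, in which the image of the domain under $J$ is convex [2, 9, 10, 11].

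These results rely on the convexity either of the solution set $F$ or of $JF$. Both can fail when the two theories are combined. Take the plane with the $\ell^p$ norm, $1<p<\infty$, $p\neq2$. Let $A$ be the normal cone operator of the line $\{y:y_1=1\}$, and let $S$ be the sunny generalized nonexpansive retraction onto $\{y:(Jy)_1=2^{(2-p)/p}\}$. Then
$$A^{-1}(0)\cap F(S)=\{(1,1),(1,-1)\}.$$

Our aim is to extend the theorem of [1] to the problem
$$\text{find } z\in F:=F(T)\cap A^{-1}(0)\cap F(S),\tag{1.5}$$
with $T$ of the left kind and $S$ of the right kind. We know of no earlier strong convergence theorem for (1.5) outside Hilbert spaces. We work in the spaces of [7] and prove the following.

* Theorem 3.2 gives strong convergence under a weak semicontinuity condition on countably many prescribed sets, one of which contains a solution. The condition is automatic for $S=I$, which is the case of [1].
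* If $J$ is *piecewise weakly continuous* on $K$ (Definition 2.2), the algorithm solves every solvable problem (1.5) in which $S$ has a weakly closed domain. In separable spaces, Theorem 3.10 shows that no deterministic method can do so otherwise.
* In $L^p(0,1)$ it is enough that one solution has some Hölder regularity in the mean, of unknown order (Example 3.6). Without such information every deterministic method fails when $p\ne2$, even on an affine domain (Theorem 3.11).
* In uniformly convex and uniformly smooth spaces, solutions nearest to any given point can always be approached exactly when $J$ is weakly sequentially continuous (Corollary 3.5 and Theorem 3.12).

The treatment of nested sets follows [5, 7]. Our selection rule is a finite injury construction, as in computability theory, where the contrast between choosing a point in a compact space and in the Baire space is well known [12]. The negative results combine the resisting oracle idea of [13] with a theorem of Hurewicz.

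## 2. Preliminaries

A Banach space has the *Kadec–Klee property* if $y_n\rightharpoonup y$ and $\|y_n\|\to\|y\|$ imply $y_n\to y$. Throughout the paper we assume:

**(H)** $E$ is reflexive, and both $E$ and $E^*$ are strictly convex and have the Kadec–Klee property.

Every uniformly convex and uniformly smooth space satisfies (H). Under (H), $J$ is a norm-to-norm homeomorphism of $E$ onto $E^*$, and $J^{-1}$ is the duality mapping of $E^*$ (see [14]). If $\varphi_*$ denotes the corresponding function on $E^*$, then $\varphi_*(Jy,Jx)=\varphi(x,y)$. Moreover,
$$(\|x\|-\|y\|)^2\le\varphi(x,y)\le2\langle x-y,Jx-Jy\rangle,$$
and $\varphi(x,y)=0$ only if $x=y$. The functions $\varphi(\cdot,y)$ and $\varphi(x,J^{-1}(\cdot))$ are convex and continuous.

A mapping $T$ is *closed* if $Tv=w$ whenever $v_n\to v$ in its domain and $Tv_n\to w$. We write $B(c,\rho)$ for a closed ball, with $B(c,\infty)=E$.

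**Definition 2.1.** For a nonempty weakly closed set $C$, let $\Pi_Cx$ be the set of minimizers of $\varphi(\cdot,x)$ on $C$. It is nonempty. If $C$ is convex, it is a single point, the *generalized projection* of $x$.

**Definition 2.2.** A *piece* is a weakly compact set $\Sigma\subset E$ such that $y_n\rightharpoonup y$ in $\Sigma$ implies $Jy_n\rightharpoonup Jy$. We say that $J$ is *piecewise weakly continuous on $K$* if $K$ is a countable union of pieces.

Every norm compact set is a piece. If $J$ is weakly sequentially continuous, then every weakly compact set is a piece.

**Lemma 2.3.** *If $a_n\to z$, and $\varphi(b_n,a_n)\to0$ or $\varphi(a_n,b_n)\to0$, then $b_n\to z$.*

*Proof.* In the first case $\|b_n\|\to\|z\|$. Since $Ja_n\to Jz$, we also have $\varphi(b_n,z)\to0$. By weak lower semicontinuity, $z$ is the only weak cluster point of $\{b_n\}$, and the Kadec–Klee property gives $b_n\to z$. The second case is the first one in $E^*$. □

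**Lemma 2.4.** *Let $C\subset E$ and $D\subset E^*$ be nonempty, closed and convex, and let $v\in E$.*

(i) *For $p\in C$ we have $\langle\Pi_Cv-p,Jv-J\Pi_Cv\rangle\ge0$ and $\varphi(p,\Pi_Cv)+\varphi(\Pi_Cv,v)\le\varphi(p,v)$.*

(ii) *The mapping $R_D=J^{-1}\Pi_DJ$, with the projection taken in $E^*$, is a continuous retraction onto $J^{-1}D$. If $Jp\in D$, then $\varphi(v,R_Dv)+\varphi(R_Dv,p)\le\varphi(v,p)$.*

*Proof.* Part (i) is in [15, 16]. It shows that $\Pi_C$ is bounded on bounded sets and that
$$\varphi(\Pi_Cv',\Pi_Cv)\le2\langle\Pi_Cv'-\Pi_Cv,Jv'-Jv\rangle .$$
So $\Pi_C$ is continuous by Lemma 2.3. Applying these facts in $E^*$ gives (ii). □

The mapping $R_D$ is the sunny generalized nonexpansive retraction of [2, 9].

**Lemma 2.5** (see [17]). *Let $A\subset E\times E^*$ be maximal monotone and $r>0$. The graph of $A$ is norm closed, and $J_r=(J+rA)^{-1}J$ is single-valued on $E$. For $v\in E$ and $p\in A^{-1}(0)$,*
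$$r^{-1}(Jv-JJ_rv)\in AJ_rv,\qquad\varphi(p,J_rv)+\varphi(J_rv,v)\le\varphi(p,v).$$

**Lemma 2.6** (Hurewicz; see [18, Theorem 21.18]). *Let $G$ be a Borel subset of a compact metrizable space $X$. If $G$ is not an $F_\sigma$ set, there is a Cantor set $P\subset X$ such that $P\setminus G$ is countable and dense in $P$.*

## 3. Main Results

**Lemma 3.1.** *Let $N_1\supset N_2\supset\cdots$ be nonempty weakly compact sets, and let $c_n\in\Pi_{N_n}x$. Then $\{c_n\}$ is relatively norm compact, and its cluster points minimize $\varphi(\cdot,x)$ on $\bigcap_nN_n$.*

*Proof.* Every subsequence has a further subsequence with $c_{n_k}\rightharpoonup z\in\bigcap_nN_n$. For each $y$ in this intersection, $\varphi(c_{n_k},x)\le\varphi(y,x)$. The choice $y=z$ gives $\limsup\|c_{n_k}\|\le\|z\|$, so $c_{n_k}\to z$. Passing to the limit gives $\varphi(z,x)\le\varphi(y,x)$. □

**Theorem 3.2.** *Let $E$ satisfy* (H), *let $K\subset E$ be closed and convex, and let $M\subset E$. Let $A\subset E\times E^*$ be maximal monotone, $T:K\to E$ closed and left generalized nonexpansive, and $S:M\to E$ closed and right generalized nonexpansive. Define $F$ by* (1.5). *Let $L_1,L_2,\dots$ be weakly compact subsets of $K\cap M$ whose union meets $F$, and assume that*

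**(W)** *for all $v\in M$ and $m\in\mathbb N$, the function $y\mapsto\langle v-Sv,Jy\rangle$ is weakly sequentially lower semicontinuous on $L_m$.*

*Let $\alpha_n,\beta_n\in[0,1]$ satisfy $\liminf(1-\alpha_n)(1-\beta_n)>0$, let $\inf r_n>0$, and let $\rho_j\in(0,\infty]$. Given $x\in E$ and $x_1\in K\cap M$, put $K_0=K$ and, with $T_n$ as in* (1.4),
$$\begin{cases}u_n=J^{-1}\big(\beta_nJx_n+(1-\beta_n)JT_n\Pi_KJ_{r_n}x_n\big),\\ K_n=\{y\in K_{n-1}:\varphi(y,u_n)\le\varphi(y,x_n),\ \ \varphi(Sx_n,y)\le\varphi(x_n,y)\},\\ m_n=\min\{m:L_m\cap K_n\ne\emptyset\},\qquad Q_n^0=L_{m_n}\cap K_n,\\ Q_n^j=Q_n^{j-1}\cap B(c_n^j,\rho_j)\qquad(j=1,\dots,n),\\ x_{n+1}\in\Pi_{Q_n^n}x.\end{cases}\tag{3.1}$$
*Here $c_n^j=c_{n-1}^j$ if $j<n$ and $B(c_{n-1}^j,\rho_j)$ meets $Q_n^{j-1}$. Otherwise $c_n^j$ is any point of $\Pi_{Q_n^{j-1}}x$.*

*Then $\{x_n\}$ is well defined. If $m_*$ is the least $m$ with $F\cap L_m\neq\emptyset$, the following hold.*

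(i) *If $\rho_j\to0$, then $\{x_n\}$ converges strongly to a point of $F\cap L_{m_*}$.*

(ii) *If $\rho_j=\infty$ for all $j$, then $\{x_n\}$ is relatively norm compact, and each cluster point minimizes $\varphi(\cdot,x)$ on $F\cap L_{m_*}$. In particular, $\{x_n\}$ converges strongly if this minimizer is unique.*

*Proof.* Put $y_n=J_{r_n}x_n$ and $v_n=\Pi_Ky_n$.

**Step 1: The sequence is well defined and $F\subset K_n$.** Suppose that $x_1,\dots,x_n\in K\cap M$ have been constructed and $F\subset K_{n-1}$. Let $p\in F$. The convexity of $\varphi(p,J^{-1}(\cdot))$, inequality (1.1) and Lemmas 2.4 and 2.5 give
$$\begin{aligned}\varphi(p,u_n)&\le\beta_n\varphi(p,x_n)+(1-\beta_n)\varphi(p,v_n)\\&\le\varphi(p,x_n)-(1-\beta_n)\big[\varphi(y_n,x_n)+\varphi(v_n,y_n)\big].\end{aligned}\tag{3.2}$$
Together with (1.2), this shows that $F\subset K_n$. Hence $m_n$ exists and $m_n\le m_*$.

The first inequality defining $K_n$ is affine in $y$. The second reads
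$$2\langle x_n-Sx_n,Jy\rangle\le\|x_n\|^2-\|Sx_n\|^2 .$$
By (W) and the Eberlein–Šmulian theorem, every set $L_m\cap K_n$ is weakly compact. The rule for the centres makes each $Q_n^j$ nonempty and weakly compact. So $x_{n+1}$ exists and lies in $K\cap M$.

Since the sets $K_n$ decrease, $\{m_n\}$ is nondecreasing. It is therefore eventually equal to some $\bar m\le m_*$, and from then on the sets $Q_n^0$ decrease.

**Step 2: Every strong cluster point $z$ of $\{x_n\}$ lies in $F\cap L_{\bar m}$.** The sets $K_n$ are norm closed and decreasing. Thus $z\in L_{\bar m}$ and $z\in K_n$ for all $n$. In this step, limits are taken along a subsequence on which $x_n\to z$. We have
$$\varphi(z,u_n)\le\varphi(z,x_n)\to0,\qquad\varphi(Sx_n,z)\le\varphi(x_n,z)\to0 .$$
By Lemma 2.3, $u_n\to z$ and $Sx_n\to z$. Since $S$ is closed, $Sz=z$.

Now $\varphi(p,x_n)-\varphi(p,u_n)\to0$ and $\liminf(1-\beta_n)>0$. So (3.2) yields $\varphi(y_n,x_n)\to0$ and $\varphi(v_n,y_n)\to0$. Lemma 2.3 gives $y_n\to z$ and then $v_n\to z$. The vectors $r_n^{-1}(Jx_n-Jy_n)\in Ay_n$ tend to $0$, so $0\in Az$. Finally,
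$$(1-\alpha_n)(1-\beta_n)(JTv_n-Jv_n)=Ju_n-\beta_nJx_n-(1-\beta_n)Jv_n\to0 .$$
Hence $Tv_n\to z$, and $Tz=z$ because $T$ is closed.

In particular, $\bar m=m_*$ as soon as a strong cluster point exists.

**Step 3: For each $j$, the centre $c_n^j$ is eventually independent of $n$.** We use induction on $j$. By Step 1 and the induction hypothesis, the sets $Q_n^{j-1}$ decrease for $n\ge n_0$, where we may take $n_0>j$.

Suppose that the $j$th centre is replaced infinitely often after $n_0$, at the successive times $n_1<n_2<\cdots$. Put $d_k=c_{n_k}^j$. Then $d_k\in\Pi_{Q_{n_k}^{j-1}}x$, so $\{d_k\}$ is relatively norm compact by Lemma 3.1.

On the other hand, $d_k$ is replaced at time $n_{k+1}$, so $B(d_k,\rho_j)$ misses $Q_{n_{k+1}}^{j-1}$. This set contains $d_l$ for all $l>k$. Hence $\|d_l-d_k\|>\rho_j$ whenever $l>k$, which is a contradiction.

**Step 4: Convergence.** Suppose that $\rho_j\to0$. By Step 3, for each $j$ the sequence $\{x_n\}$ eventually stays in one ball of radius $\rho_j$. It is therefore Cauchy, and Step 2 gives (i).

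Suppose that all $\rho_j$ are infinite. Then $Q_n^n=L_{\bar m}\cap K_n$ for large $n$. By Lemma 3.1, $\{x_n\}$ is relatively norm compact, and its cluster points minimize $\varphi(\cdot,x)$ on $L_{\bar m}\cap\bigcap_nK_n$. By Step 2, $\bar m=m_*$ and these points belong to the smaller set $F\cap L_{m_*}$. This proves (ii). □

In the next three corollaries, the space, the operators and the parameters are as in Theorem 3.2, and $F\neq\emptyset$. The first corollary contains [1, Theorem 3.2].

**Corollary 3.3.** *The sequence* (1.3) *converges strongly to $\Pi_{F(T)\cap A^{-1}(0)}x$.*

*Proof.* Take $M=E$, $S=I$, $x_1=x$, $\rho_j=\infty$ and $L_m=\{y\in K:\varphi(y,x)\le m\}$. Then (W) is trivial, $K_n$ is convex, and (3.1) gives $x_{n+1}=\Pi_{K_n}x$. This is the sequence (1.3), because the inequality defining $Q_n$ there is redundant by Lemma 2.4(i). The set $L_{m_*}\cap\bigcap_nK_n$ in Step 4 is convex, so there is only one cluster point. It minimizes $\varphi(\cdot,x)$ on $F$. □

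**Corollary 3.4.** *Let $M$ be weakly closed, and let $\Sigma_1,\Sigma_2,\dots$ be pieces whose union meets $F$. With $L_m=\Sigma_m\cap K\cap M$ and $\rho_j\to0$, the sequence* (3.1) *converges strongly to a point of $F$. In particular, if $J$ is piecewise weakly continuous on $K$, one choice of pieces serves for all solvable problems.*

*Proof.* Each $L_m$ is a piece, so (W) holds. □

**Corollary 3.5.** *Let $J$ be weakly sequentially continuous, $M$ weakly closed and $\varepsilon>0$. Take $L_m=\{y\in K\cap M:\varphi(y,x)\le m\varepsilon\}$.*

(i) *If $\rho_j\to0$, then $x_n\to z\in F$ with $\varphi(z,x)\le\inf_F\varphi(\cdot,x)+\varepsilon$.*

(ii) *If all $\rho_j$ are infinite, then $\{x_n\}$ is relatively norm compact and its cluster points minimize $\varphi(\cdot,x)$ on $F$. For $x$ in a dense $G_\delta$ subset of $E$, the sequence converges strongly.*

*Proof.* Only the last sentence goes beyond Theorem 3.2, and it follows from a standard differentiability argument. The function
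$$g(x^*)=\sup_{p\in F}\big(2\langle p,x^*\rangle-\|p\|^2\big)\le\|x^*\|^2$$
is convex and continuous on the reflexive space $E^*$. It is therefore Fréchet differentiable on a dense $G_\delta$ set [19]. If $p$ minimizes $\varphi(\cdot,x)$ on $F$, then $2p\in\partial g(Jx)$. So the minimizer is unique when $Jx$ lies in that set. Since $J$ is a homeomorphism, the claim follows. □

**Example 3.6.** (a) Let $E=L^p(0,1)$, $1<p<\infty$, and extend functions by zero. By the Kolmogorov–Riesz theorem, the sets
$$\Sigma_m=\{y:\|y\|\le m,\ \ \|y(\cdot+h)-y\|_{L^p(\mathbb R)}\le m|h|^{1/m}\text{ for }|h|\le1\}$$
are norm compact. Corollary 3.4 thus applies whenever some solution satisfies $\|y(\cdot+h)-y\|_{L^p(\mathbb R)}=O(|h|^s)$ for some $s>0$. Neither $s$ nor the implied constant has to be known.

(b) Piecewise weak continuity is strictly weaker than weak sequential continuity. Renorm $\ell^2$ by
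$$\|x\|^2=|x|_2^2+\min_{y\in\ell^2}\big(|y|_\infty^2+|x-y|_2^2\big).$$
The minimizer is $x$ truncated at the level $t(x)\geq0$ which solves $t=\sum_i(|x_i|-t)_+$. The second term is twice a Moreau envelope, and such an envelope has a nonexpansive gradient [20]. Hence
$$(Jx)_i=x_i+\operatorname{sgn}(x_i)\,(|x_i|-t(x))_+ ,$$
and $J$ is Lipschitz and strongly monotone. So the norm is uniformly smooth and uniformly convex.

Let $\pi_m$ be the projection onto the first $m$ coordinates. The weakly compact sets
$$\Sigma_m=\{x:|x|_2\le m,\ |x_i|\le t(\pi_mx)\text{ for all }i>m\}$$
cover the space. They are pieces, because $Jx=x-\pi_mx+J\pi_mx$ on $\Sigma_m$. However, $J(e_1+e_k)=\frac43(e_1+e_k)\rightharpoonup\frac43e_1$, whereas $Je_1=\frac32e_1$.

We now show that the conditions on $J$ cannot be avoided by changing the algorithm. It suffices to consider $T=I$ and $A=0$.

**Definition 3.7.** A *method on $M$* is an arbitrary deterministic rule which, at step $n$, uses the values $Sq_1,\dots,Sq_{n-1}$ to choose an evaluation point $q_n\in M$ and an output $x_n\in E$. The rule may depend on $E$ and $M$ in any way.

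For $T=I$ and $A=0$, the scheme (3.1) with fixed choices of minimizers is such a method. Schemes with finitely many evaluations per step are included by repeating outputs.

**Lemma 3.8.** *Let $q_n\in M$, and let $D_1\supset D_2\supset\cdots$ be closed convex subsets of $E^*$ with $Jq_n\notin D_n$. Suppose that $D=\bigcap_nD_n$ meets $JM$. For $v\in M$ put*
$$Sv=v+\sum_{k\ge1}\omega_k(v)(R_{D_k}v-v),\qquad\omega_k(v)=2^{-k}\min\{1,\|v-q_1\|,\dots,\|v-q_{k-1}\|\}.\tag{3.3}$$
*Then $S$ is continuous and right generalized nonexpansive, and $F(S)=M\cap J^{-1}D$. The value $Sq_n$ depends only on $q_1,\dots,q_n$ and $D_1,\dots,D_n$.*

*Proof.* Let $Jp\in D$. By Lemma 2.4(ii), the mappings $R_{D_k}$ are continuous and uniformly bounded on bounded sets. So $S$ is continuous. By the same lemma and the convexity of $\varphi(\cdot,p)$,
$$\varphi(Sv,p)\le\varphi(v,p)-\sum_k\omega_k(v)\varphi(v,R_{D_k}v).\tag{3.4}$$
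If $Jv\in D$, then $Sv=v$. If $Jv\notin D$, there is $k$ with $\omega_k(v)>0$ and $Jv\notin D_k$: take the first $k$ with $q_k=v$ if there is one, and any large $k$ otherwise. Then (3.4) shows that $Sv\ne v$. This identifies $F(S)$, and (3.4) gives (1.2). The last assertion holds because $\omega_k(q_n)=0$ for $k>n$. □

We may therefore choose $D_n$ after a method has produced $q_n$ and $x_n$, and answer with the first $n$ terms of the series in (3.3). If the hypotheses of the lemma hold at the end, the resulting run is the run of the method on $S$.

**Lemma 3.9.** *Let $M\subset E$ be closed and $Z\subset JM$ countable, possibly empty. Let $P_0,P_1\subset E^*$ be nonempty sets which are compact and metrizable in the weak topology. With this topology on $P_0$ and $P_1$, suppose that:*

(a) *$P_i\cap JM$ is residual in $P_i$ and $P_i\setminus JM$ is dense in $P_i$, for $i=0,1$;*

(b) *$[b_0,b_1]\cap JM\subset\{b_0,b_1\}\cup Z$ for all $b_0\in P_0$ and $b_1\in P_1$;*

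(c) *there are $f\in E^*$ and $\gamma\in\mathbb R$ such that, for $z\in M$, we have $\langle z,f\rangle<\gamma$ if $Jz\in P_0\setminus Z$, and $\langle z,f\rangle>\gamma$ if $Jz\in P_1\setminus Z$.*

*Then for every method on $M$ there is a continuous right generalized nonexpansive $S:M\to E$ for which the outputs do not converge weakly to a point of $F(S)$.*

*Proof.* Every line meets $P_i$ in a closed nowhere dense set. Indeed, the weak and norm topologies agree on a line, and $JM$ is norm closed. If a nonempty open subset of $P_i$ lay in a line, then $JM$ would be both dense and closed in it, contrary to (a).

Fix compatible metrics on $P_0$ and $P_1$. Choose dense open sets $O_i^1\supset O_i^2\supset\cdots$ in $P_i$ whose intersection lies in $JM$. List $Z$ as $\zeta_1,\zeta_2,\dots$, and ignore the conditions on $\zeta_n$ if $Z$ is empty. We construct open sets $U_i^n\subset P_i$ and points $b_i^n\in U_i^n\setminus JM$, starting from $U_i^0=P_i$ and any $b_i^0\in P_i\setminus JM$.

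Suppose that the method has produced $q_n$ and $x_n$. Put $i_n=0$ if $\langle x_n,f\rangle<\gamma$, and $i_n=1$ otherwise. Write $i=i_n$ and $j=1-i$. Keep $b_i^n=b_i^{n-1}$. This point is outside $JM$, so it differs from $Jq_n$ and $\zeta_n$. Choose
$$b_j^n\in(U_j^{n-1}\cap O_j^n)\setminus JM$$
off the lines joining $b_i^n$ to $Jq_n$ and to $\zeta_n$. The segment $[b_0^n,b_1^n]$ then misses both of these points.

By strict separation, we can choose open neighbourhoods $U_l^n$ of $b_l^n$ $(l=0,1)$, of diameter at most $1/n$, such that $\overline{U_l^n}\subset U_l^{n-1}$, $U_j^n\subset O_j^n$, and
$$D_n=\overline{\operatorname{co}}\,(U_0^n\cup U_1^n)$$
misses $Jq_n$ and $\zeta_n$. Answer according to (3.3).

By compactness, $\bigcap_nU_l^n$ is a single point $b_l$. An open half-space containing $b_0$ and $b_1$ contains $U_0^n\cup U_1^n$ for large $n$. Hence $\bigcap_nD_n=[b_0,b_1]$, and this segment misses $Z$.

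Some index $l$ equals $1-i_n$ infinitely often, and for this index $b_l\in\bigcap_nO_l^n\subset JM$. So Lemma 3.8 applies. By (b), the mapping $S$ which it provides satisfies $JF(S)\subset\{b_0,b_1\}\setminus Z$.

Suppose that $x_n\rightharpoonup z\in F(S)$, say $Jz=b_i$. By (c), $i_n=i$ for all large $n$. Then $b_i^n$ is eventually constant, and so it is eventually equal to $b_i$. This gives $b_i\notin JM$, a contradiction. □

**Theorem 3.10.** *Let $E$ be separable and satisfy* (H), *and let $K\subset E$ be nonempty, closed and convex. The following are equivalent.*

(i) *$J$ is piecewise weakly continuous on $K$.*

(ii) *On every nonempty weakly closed $M\subset K$, some method converges strongly to a fixed point of every closed right generalized nonexpansive $S:M\to E$.*

(iii) *On every nonempty weakly compact $M\subset K$, some method converges weakly to a fixed point of every continuous right generalized nonexpansive $S:M\to E$.*

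*Proof.* Corollary 3.4 gives (i)⇒(ii), and (ii)⇒(iii) is clear. We assume that (i) fails and construct sets as in Lemma 3.9.

**Step 1: A Cantor set.** For $r\in\mathbb N$ let
$$X_r=\{(a,b)\in K\times E^*:\|a\|\le r,\ \|b\|\le r\},\qquad G_r=\{(a,b)\in X_r:b=Ja\}.$$
In the product of the weak topologies, $X_r$ is compact and metrizable. The norm closed set $G_r$ is Borel in $X_r$, since norm open sets in a separable space are countable unions of closed balls.

The first projection maps each compact subset of $G_r$ homeomorphically onto a piece. Since (i) fails, some $G_r$ is not an $F_\sigma$ set. Lemma 2.6 gives a Cantor set $P\subset X_r$ in which $\Delta=P\setminus G_r$ is countable and dense. The set $P\setminus\Delta$ is dense too. Write the points of $P$ as $\xi=(a(\xi),b(\xi))$.

Let $Y\subset E^*$ be a finite-dimensional subspace. We claim that
$$\{\xi\in P:b(\xi)\in Y\}\ \text{ and }\ \{\xi\in P:Ja(\xi)\in Y\}\ \text{ are closed and nowhere dense in }P.\tag{3.5}$$
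These sets are the preimages of norm compact sets under $b$ and $a$, respectively, so they are closed. If the first contained a nonempty open set $U$, then $b$ would be norm continuous on $U$. The identity $a=J^{-1}b$ would extend from $U\setminus\Delta$ to $U$, contradicting the density of $\Delta$. The second set is handled in the same way, using the norm continuity of $a$ and the identity $b=Ja$.

**Step 2: General position.** Enumerate $\Delta$. For each nonempty binary word $s$ we choose a clopen set $V_s\subset P$ and a point $\xi_s\in V_s\cap\Delta$, by induction on the length $|s|$.

Put $\xi_{s0}=\xi_s$. Choose the new points, namely $\xi_0$, $\xi_1$ and $\xi_{s1}\in V_s$, one at a time. By (3.5), each new point $\xi\in\Delta$ can be taken so that neither $b(\xi)$ nor $Ja(\xi)$ lies in the span of the vectors $b(\xi')$ and $Ja(\xi')$ of the points $\xi'$ chosen before. Consequently:

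* the vectors $b(\xi)$ of distinct chosen points are linearly independent;
* $a(\xi_0)\neq a(\xi_1)$;
* $Ja(\xi)\ne b(\xi')$ for all chosen $\xi,\xi'$ (for $\xi=\xi'$ this holds because $\xi\in\Delta$).

Once the points with $|s|=n$ are chosen, take disjoint clopen neighbourhoods $V_s$ of diameter at most $1/n$, each contained in the set of its parent word when $n>1$. Take them so small that:

1. the vectors $b(\eta_s)$, $|s|=n$, are linearly independent whenever $\eta_s\in V_s$;
2. $V_s$ contains none of the first $n$ points of $\Delta$, except possibly $\xi_s$;
3. $a(V_0)$ and $a(V_1)$ lie in opposite open half-spaces.

The first requirement can be met because linear independence of finitely many vectors is a weakly open condition.

**Step 3: The hypotheses of Lemma 3.9.** Let $\Gamma=\bigcap_n\bigcup_{|s|=n}V_s$ and $\Gamma_i=\Gamma\cap V_i$. These are Cantor sets. The set $\Gamma\cap\Delta$ consists exactly of the chosen points and is dense in $\Gamma$. The mapping $b$ is injective on $\Gamma$, and $b(\Gamma)$ is linearly independent. Put
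$$M=a(\Gamma),\qquad P_i=b(\Gamma_i),\qquad Z=\{Ja(\xi):\xi\in\Gamma\cap\Delta\}.$$
Then $M$ is a weakly compact subset of $K$, and $JM=b(\Gamma\setminus\Delta)\cup Z$.

The set $P_i\setminus JM=b(\Gamma_i\cap\Delta)$ is countable and dense in the Cantor set $P_i$, which gives (a). Linear independence gives (b). If $z\in M$ and $Jz\in P_i\setminus Z$, then $z=a(\xi)$ for some $\xi\in\Gamma\setminus\Delta$ with $b(\xi)\in P_i$. By injectivity $\xi\in\Gamma_i$, so requirement 3 gives (c). By Lemma 3.9, (iii) fails. □

The domain constructed above need not be convex. In the Lebesgue spaces it can be taken to be affine.

**Theorem 3.11.** *Let $E=L^p(\mu)$ be infinite-dimensional, with $1<p<\infty$ and $p\ne2$. There is a closed affine subspace $M$ with the following property. For every method on $M$ there is a continuous right generalized nonexpansive $S:M\to E$ for which the outputs do not converge weakly to a point of $F(S)$.*

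*Proof.* Take disjointly supported nonnegative unit vectors $e_0,e_1,\dots$, and put $e_k^*=e_k^{p-1}$. Let $X$ and $Y$ be the closed spans of $\{e_k\}_{k\ge1}$ and $\{e_k^*\}_{k\geq1}$, and let $M=e_0+X$. For $h\in X$,
$$J(e_0+h)=(1+\|h\|^p)^{(2-p)/p}\big(e_0^*+|h|^{p-1}\operatorname{sgn}h\big).$$
Put $\kappa=2^{(2-p)/p}$. Since $p\ne2$, it follows that for $y^*\in Y$,
$$\kappa(e_0^*+y^*)\in JM\iff\|y^*\|=1 .$$
We apply Lemma 3.9 with $Z=\emptyset$ and
$$P_i=\{\kappa(e_0^*+y^*):y^*\in Y,\ \|y^*\|\le1,\ (-1)^{i+1}\langle e_1,y^*\rangle\ge\tfrac12\}.$$
These sets are weakly compact and metrizable.

The points with $\|y^*\|=1$ form a $G_\delta$ set, because the norm is weakly lower semicontinuous. They are dense, as one sees by adding suitable multiples of $e_k^*$ and letting $k\to\infty$. The points with $\|y^*\|<1$ are dense too, as one sees by moving $y^*$ towards $(-1)^{i+1}e_1^*/2$. This proves (a). Strict convexity gives (b), and (c) holds with $f=e_1^*$ and $\gamma=0$. □

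Thus, if "generalized nonexpansive" in [1, Theorem 3.2] is given its meaning (1.2) from [2], then no deterministic algorithm achieves the stated convergence in these spaces, even for $A=0$.

The last result is a converse of Corollary 3.5(ii).

**Theorem 3.12.** *Let $E$ be uniformly convex and uniformly smooth. Then $J$ is weakly sequentially continuous if and only if, for each $x\in E$, some method on $E$ satisfies*
$$\varphi(x_n,x)\to\inf_{p\in F(S)}\varphi(p,x)\tag{3.6}$$
*for every continuous right generalized nonexpansive $S:E\to E$.*

*Proof.* One implication follows from Corollary 3.5(ii). For the other, suppose that $J$ is not weakly sequentially continuous. Then there are $z_k\rightharpoonup a$ with $Jz_k\rightharpoonup Jw$ and $w\neq a$.

No subsequence of the weakly null sequence $\{Jz_k-Jw\}$ is norm null, so it has a basic subsequence [21]. Pass to this subsequence and omit its first term. The sets $W_k=\overline{\operatorname{co}}\{Jz_i:i\ge k\}$ then lie in a proper closed affine subspace, so they are nowhere dense. Their intersection is $\{Jw\}$.

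We have
$$\varphi(z_k,x)-\varphi(w,x)=\|z_k\|^2-\|w\|^2+2\langle w-z_k,Jx\rangle .$$
Choose $x$ with $\langle w-a,Jx\rangle$ sufficiently negative, and drop finitely many terms. Then $\sup_k\varphi(z_k,x)<\gamma<\varphi(w,x)$ for some $\gamma$. Since $J^{-1}$ is uniformly continuous on bounded sets, there is a closed ball $B_0$ about $0$ in $E^*$ such that
$$\varphi\big(J^{-1}(Jz_k+c),x\big)<\gamma<\varphi\big(J^{-1}(Jw+c),x\big)\qquad(c\in B_0,\ k\in\mathbb N).$$

Take any method and put $k_0=1$. At step $n$, let $k_n=k_{n-1}+1$ if $\varphi(x_n,x)\le\gamma$, and $k_n=k_{n-1}$ otherwise. Choose a closed ball $B_n\subset B_{n-1}$, of positive radius at most $1/n$, which misses $Jq_n-W_1$. Put $D_n=W_{k_n}+B_n$, so that $Jq_n\notin D_n$.

Let $\bigcap_nB_n=\{c\}$. Lemma 3.8 gives a mapping $S$ with $JF(S)=c+\bigcap_nW_{k_n}$. If $k_n\to\infty$, the infimum in (3.6) exceeds $\gamma$, while $\varphi(x_n,x)\le\gamma$ infinitely often. If $\{k_n\}$ is bounded, the infimum is less than $\gamma$, while $\varphi(x_n,x)>\gamma$ for all large $n$. In both cases (3.6) fails. □

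## 4. Conclusion

The monotone hybrid algorithm of [1] extends to problems which also contain a generalized nonexpansive mapping in the sense of Ibaraki and Takahashi. In separable spaces satisfying (H), piecewise weak continuity of $J$ is exactly the condition under which these problems can be solved by deterministic methods on all weakly closed domains, and (3.1) solves them whenever it holds. In any space satisfying (H), it suffices to prescribe a countable union of pieces which contains a solution.

The subproblems in (3.1) are in general nonconvex, and we make no claim about their cost. We have also not determined the exact condition when only convex domains are allowed. The parameter conditions of Theorem 3.2(i) are met, for example, by $\alpha_n=\beta_n=0$, $r_n=1$ and $\rho_j=1/j$.
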